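# Prescribed asymptotic cones for efficient solution sets in convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the known inner and outer estimates for the asymptotic cone $E^\infty$ of the efficient set can be improved, for finitely many continuous convex objectives on a closed convex subset of $\mathbb R^n$, $n\ge2$. A closed cone equals $E^\infty$ for some problem whose objectives attain their infima if, and only if, it is convex or lies in a finite union of hyperplanes. Without attainment, a cone with a totally disconnected set of directions occurs exactly when it lies in such a union. Three $C^\infty$ objectives produce every nonzero closed subcone of a given pointed closed convex cone with empty interior, while the asymptotic functions and the efficient frontier remain fixed. In contrast, the asymptotic directions of the efficient set form at most two connected components for two objectives, and at most $m$ for $m$ unconstrained analytic objectives. For the weakly efficient set of $m$ objectives the sharp bound is $2m$.

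**Key words.** convex vector optimization, efficiency, weak efficiency, proper efficiency, asymptotic cones, connectedness

**Mathematics subject classification.** 90C25, 90C29, 52A41

## 1 Introduction

A multiobjective problem has several solution sets, depending on which improvements of a feasible point are ruled out. Even for convex data these sets need not be convex, so the recession calculus of convex sets does not describe them at infinity.

Throughout, $n,m\geq2$. A *convex problem* consists of a nonempty closed convex set $K\subseteq\mathbb R^n$ and a map $F=(f_1,\dots,f_m):K\to\mathbb R^m$ with continuous convex components. The ordering cone is $P=\mathbb R^m_+$, vector inequalities are componentwise, and $h_q\doteq\langle q,F(\cdot)\rangle$. A point $\bar x\in K$ is

- *weakly efficient*, if no $x\in K$ satisfies $F(x)<F(\bar x)$; equivalently, if $\bar x$ minimizes $h_q$ for some nonzero $q\ge0$;
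- *efficient*, if $x\in K$ and $F(x)\le F(\bar x)$ imply $F(x)=F(\bar x)$;
- *properly efficient*, if $\bar x$ minimizes $h_q$ for some $q>0$, which for convex problems is the notion in [6].

The corresponding sets are $E_W\supseteq E\supseteq E_{\rm pr}$.

Put $C_i\doteq\{v\in K^\infty:\ f_i^\infty(v)\le0\}$. Deng [4], and Flores-Bazán and Lara [5] in a more general framework, estimated the asymptotic cones of the solution sets. For convex problems with $E\neq\emptyset$, Lemmas 4.5 and 4.7 of [5] read

$$R_P\doteq\bigcap_{i=1}^mC_i\ \subseteq\ E^\infty\ \subseteq\ (E_W)^\infty\ \subseteq\ \bigcup_{i=1}^mC_i\doteq R_W.\tag{1}$$

When every $f_i$ attains its infimum, [5, Lemma 4.6] gives $(E_W)^\infty=R_W$, but $E^\infty$ remains undetermined. Later work includes criteria for unboundedness of solution sets [8], pathological minimization paths of smooth convex functions [2], and a regularization path whose direction does not converge [9]. We are not aware of an earlier description of the cones that occur as $E^\infty$.

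Our main goal is such a description. Call a cone *thin* if it lies in a finite union of hyperplanes through the origin. We show that, for problems whose objectives attain their infima, the cones $E^\infty$ are exactly the closed cones that are convex or thin (Corollary 4.3). The main step is the construction of a smooth convex problem whose efficient set is arbitrarily close, in Hausdorff distance, to a given closed thin cone. Thinness also governs the case without attainment. For instance, in $\mathbb R^3$ the cone over a Cantor set on the equator of the unit sphere is of the form $E^\infty$. The cone over a Cantor set on any other circle of latitude is not, whatever the number of objectives.

Section 2 collects the preliminaries, and Section 3 refines the outer estimate in (1). Section 4 contains the constructions and the characterization. Section 5 shows that infinitely many components of directions cannot occur for $E_W$, nor for $E$ in unconstrained analytic problems.

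## 2 Notation and preliminary results

Cones contain the origin and need not be convex. A sequence $(x_k)$ has *direction* $v$ if $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to v$. We write $D(Z)$ for the compact set of directions of sequences in $Z$. For $Z\ne\emptyset$, the asymptotic cone $Z^\infty$ is the cone generated by $D(Z)$. Sets $Y_k$ *escape* if $\operatorname{dist}(0,Y_k)\to+\infty$. A *continuum* is a nonempty compact connected set.

For $\emptyset\ne I\subseteq[m]\doteq\{1,\dots,m\}$, put $F_I\doteq(f_i)_{i\in I}$ and $C_I\doteq\bigcap_{i\in I}C_i$. Sublevel sets are taken in $K$. We use two standard facts [11, Section 8].

**(R1)** If $x\in K$ and $w\in C_i$, then $x+w\in K$ and $f_i(x+w)\le f_i(x)$. If $f_i$ is bounded above along a sequence with direction $v$, then $v\in C_i$.

**(R2)** If $C_I$ is a subspace, then $K$ and $F_I$ are invariant under translations by $C_I$, and $\{F_I\le a\}\cap C_I^\perp$ is compact for all $a\in\mathbb R^I$.

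Let $(x_k)\subseteq E_W$ have direction $v$. Passing to a subsequence, we always assume that each $f_i(x_k)$ converges in $[-\infty,+\infty]$. The *type* of the sequence is $I\doteq\{i:\lim_kf_i(x_k)<+\infty\}$. For every bounded sequence $(z_k)\subseteq K$,

$$f_i(z_k)<f_i(x_k)\quad\text{for all } i\notin I\text{ and all large }k.\tag{2}$$

In particular $I\ne\emptyset$, and $v\in C_I$ by (R1).

**Lemma 2.1.** *Let $Z\in\{E_{\rm pr},E,E_W\}$ be nonempty. Then $Z^\infty+R_P\subseteq Z^\infty$. If $R_P\neq\{0\}$, then $D(Z)$ has at most two components.*

*Proof.* By (R1), $Z+R_P\subseteq Z$, which gives the inclusion. Fix a unit vector $w\in R_P$. The normalized segment from any $v\in D(Z)\setminus\{-w\}$ to $w$ lies in $D(Z)$. □

The next lemma is a version of classical density and connectedness results [1, 10, 12]. We prove it in the form needed here, using the dilation of the ordering cone from [7].

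**Lemma 2.2.** *Assume that $R_P=\{0\}$, and let $a\in(\mathbb R\cup\{+\infty\})^m$.*

(a) *For each $z\in K$ there is $x\in E\cap\operatorname{cl}E_{\rm pr}$ with $F(x)\le F(z)$.*

(b) *If $\{F<a\}\ne\emptyset$ and $Z\in\{E_{\rm pr},E,E_W\}$, then $Z\cap\{F<a\}$ is nonempty and connected.*

(c) *If $\{F\le a\}\ne\emptyset$ and $Z\in\{E,E_W\}$, then $Z\cap\{F\le a\}$ is nonempty and connected.*

*Proof.* Put $f_i^\varepsilon\doteq f_i+\varepsilon\sum_jf_j$. The convex function $\max_if_i$ has bounded sublevel sets, and $\sum_jf_j$ has an affine minorant. Hence there are $\alpha>0$ and $\beta$ such that $\max_if_i^\varepsilon\ge\alpha\|\cdot\|-\beta$ on $K$ for all small $\varepsilon>0$. The map

$$T_\varepsilon(z)\doteq\operatorname{argmin}_{x\in K}\ \max_i\big(f_i^\varepsilon(x)-f_i^\varepsilon(z)\big)$$

therefore has nonempty compact convex values. It is locally bounded with closed graph, hence upper semicontinuous. Such a map sends connected sets to connected sets [12, Theorem 3.1].

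Each $x\in T_\varepsilon(z)$ is weakly efficient for $F^\varepsilon$. So it minimizes $\sum_i(\mu_i+\varepsilon)f_i$ for some $\mu$ in the unit simplex, and $x\in E_{\rm pr}$. Conversely, let $z$ minimize $h_q$ with $q>0$ and $\sum_iq_i=1$. The weights $\mu_i=(1+m\varepsilon)q_i-\varepsilon$ show that $z\in T_\varepsilon(z)$ for small $\varepsilon$.

Let $z$ range over a compact set $Q\subseteq K$. Since $F^\varepsilon\le F^\varepsilon(z)$ on $T_\varepsilon(z)$, these sets lie in a compact set independent of $z$ and of small $\varepsilon$. Thus, for some constant $c_Q$,

$$f_i(x)\le f_i(z)+c_Q\,\varepsilon\qquad\forall\,z\in Q,\ x\in T_\varepsilon(z),\ i\in[m].\tag{3}$$

(a): A minimizer $z'$ of $\sum_if_i$ on the compact set $\{F\le F(z)\}$ is efficient. Take $x_\varepsilon\in T_\varepsilon(z')$ and a cluster point $x$ as $\varepsilon\downarrow0$. By (3), $F(x)\le F(z')$, so $x$ is as required.

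(b): The set $Y\doteq E_{\rm pr}\cap\{F<a\}$ is nonempty by (a). For $z,z'\in Y$ and small $\varepsilon$, the connected set $T_\varepsilon([z,z'])$ contains $z,z'$, and it lies in $Y$ by (3). So $Y$ is connected. If $Z\in\{E,E_W\}$ and $z\in Z\cap\{F<a\}$, the convex set $\{F\le F(z)\}$ lies in $Z\cap\{F<a\}$, and it meets $\operatorname{cl}Y$ by (a). The assertion follows.

(c): Apply (b), with all bounds equal to $+\infty$, to the feasible set $\{F\le a\}$. The corresponding solution set is $Z\cap\{F\le a\}$. □

Let $M\doteq\{i:\operatorname{argmin}_Kf_i=\emptyset\}$. For $i\in M$ and $Z\in\{E_{\rm pr},E,E_W\}$, let $\Gamma_i(Z)\subseteq C_i$ be the set of directions of minimizing sequences of $f_i$ that lie in $Z$. The sets $\{f_i<c\}$ escape as $c\downarrow\inf_Kf_i$, and

$$\Gamma_i(Z)=\bigcap_{c>\inf_Kf_i}\operatorname{cl}\Big\{\frac{x}{\|x\|}:\ x\in Z\setminus\{0\},\ f_i(x)<c\Big\}.\tag{4}$$

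If $R_P=\{0\}$, Lemma 2.2(b) shows that the sets on the right are nested continua for $c$ near the infimum. In that case $\Gamma_i(Z)$ is a continuum.

## 3 A finer outer estimate for the efficient solution set

We call a nonempty $I\subseteq[m]$ *transversal* if $\bigcap_{i\in I}(z_i+C_i)\ne\emptyset$ for every choice of $z_i\in\mathbb R^n$. Singletons are transversal. So is every $I$ with $\operatorname{int}C_I\ne\emptyset$, since a large multiple of an interior point lies in all the translates. Define

$$N\doteq R_P\ \cup\bigcup_{I\text{ not transversal}}C_I .$$

A convex cone with empty interior lies in a hyperplane. Hence $N$ is thin if $\operatorname{int}R_P=\emptyset$, and $N=R_P$ otherwise.

**Theorem 3.1.** *For every convex problem and $Z\in\{E_{\rm pr},E\}$,*

$$D(Z)\subseteq N\cup\bigcup_{i\in M}\Gamma_i(Z).\tag{5}$$

*Proof.* Let $(x_k)\subseteq Z$ have direction $v\notin N$ and type $I$. Since $v\in C_I$, the set $I$ is transversal and differs from $[m]$.

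Suppose that $(x_k)$ is not a minimizing sequence of any $f_i$ with $i\in M$. Then, for each $i\in I$, either $f_i$ attains its infimum or $\lim_kf_i(x_k)>\inf_Kf_i$. In both cases some $z_i\in K$ satisfies $f_i(z_i)\le f_i(x_k)$ for large $k$. Take $z\in\bigcap_{i\in I}(z_i+C_i)$. By (R1), $z\in K$ and $F_I(z)\le F_I(x_k)$ for large $k$. Together with (2) and $I\ne[m]$, this contradicts $x_k\in E$. □

**Corollary 3.2.** *Let $Z\in\{E_{\rm pr},E\}$ be nonempty.*

(a) *If every $f_i$ attains its infimum, then $Z^\infty$ is convex or thin.*

(b) *Some thin cone contains all but at most $m$ components of $D(Z)$.*

(c) *If $m=2$, then $D(Z)$ has at most two components. If $n=2$, it has finitely many.*

*Proof.* (a): We have $R_P\subseteq Z^\infty\subseteq N$, and $N$ is thin or equals $R_P$.

(b), (c): By Lemma 2.1 we may assume $R_P=\{0\}$. Then $N$ is thin and each $\Gamma_i(Z)$ is connected. If $m=2$, then $N=\{0\}$. If $n=2$, then $D(N)$ is finite. □

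The next example shows that one of the continua in (5) can be any continuum in a closed hemisphere; compare the nonconvergent path in [9].

**Example 3.3.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $\Gamma$ be a continuum in the unit hemisphere $\{t\ge0\}$. The points of the open hemisphere at geodesic distance less than $1/k$ from $\Gamma$ form a connected open set. Running through these sets successively, and passing within $2/k$ of every point of $\Gamma$ at stage $k$, we get a smooth path $(\omega_1(t),\omega_2(t))$, $t\in\mathbb R$, in the open hemisphere whose cluster set at $+\infty$ is $\Gamma$.

Put $\eta(t)\doteq t\,\omega_2(t)/\omega_1(t)$, and choose $\psi$ with $\psi'(0)=0$ and $\psi''=1+\|\eta''\|^2$. On $K=\mathbb R^n$ take

$$f_1=-t,\qquad f_2=\psi(t)+\sqrt{1+\|y-\eta(t)\|^2}.$$

The second derivative of the square root in a direction $(\tau,\xi)$ is at least $-\tau^2\|\eta''(t)\|$, so $f_2$ is convex. Here $E=\{(t,\eta(t)):t\ge0\}$, and $D(E)=\Gamma_1(E)=\Gamma$.

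## 4 Characterizing the asymptotic cones of $E$ and $E_{\rm pr}$

We now show that thin cones are subject to no further restriction. Fix a convex $\phi\in C^\infty(\mathbb R)$ with $\phi=0$ on $(-\infty,0]$, $\phi'>0$ on $(0,+\infty)$, and $\phi'=1$ on $[1,+\infty)$.

**Lemma 4.1.** (a) *For each closed convex cone $G$ in a Euclidean space there is a convex $C^\infty$ function $\chi_G\ge0$ with zero set $G$, such that $\chi_G^\infty=+\infty$ outside $G$.*

(b) *Let $u$ be a linear form on $\mathbb R^n$. For $k\ge1$, let $\gamma_k\in C_c^\infty(\mathbb R)$, let $g_k\in C^\infty(\mathbb R^n)$ be concave, and put $\Phi_k\doteq\phi(\gamma_k\circ u-g_k)$. Choose $\varepsilon_k>0$ so that $\varepsilon_k|\gamma_k''|\le2^{-k}$, and the derivatives of $\varepsilon_k\Phi_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $\{\|x\|\le k\}$. Then $(u-1)^2+\sum_k\varepsilon_k\Phi_k$ is convex and $C^\infty$. The same holds for any subseries.*

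*Proof.* (a): Let $(p_j)$ be dense in $\{p:\|p\|\le1,\ \langle p,\cdot\rangle\le0\text{ on }G\}$, and take $\chi_G\doteq\big(\sum_j2^{-j}\phi(\langle p_j,\cdot\rangle)\big)^2$. The inner sum is smooth, convex and nonnegative, with zero set $G$. It grows at least linearly along every ray outside $G$.

(b): The series converges locally uniformly with all its derivatives. Moreover, $\nabla^2\Phi_k(x)[d,d]\ge-\sup|\gamma_k''|\,u(d)^2$, while $(u-1)^2$ contributes $2u(d)^2$. □

The following is our main result. We denote the Hausdorff distance by $d_H$.

**Theorem 4.2.** *Let $A\subseteq\mathbb R^n$ be a closed thin cone, and let $\delta>0$. There are finitely many convex $C^\infty$ objectives on $K=\mathbb R^n$, each attaining its infimum, such that $R_P=\{0\}$ and*

$$d_H(E,A)\le\delta,\qquad d_H(E_{\rm pr},A)\le\delta .$$

*In particular, $E^\infty=(E_{\rm pr})^\infty=A$.*

*Proof.* We approximate $A$ by countably many segments, and assign to each segment its own narrow slab, parallel to the hyperplane that contains it.

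*Step 1: the objectives.* Choose a finite set $\mathcal U$ of pairwise nonproportional linear forms of norm one, spanning the dual of $\mathbb R^n$, whose kernels cover $A$. Put $\mathcal L\doteq\mathcal U\cup(-\mathcal U)$. The points at which exactly one $u\in\mathcal U$ vanishes are dense in the union of these kernels. Choose such points $\rho_kv_k$, $k\ge1$, with $\rho_k>0$ and $\|v_k\|=1$, forming a set at Hausdorff distance at most $1$ from $A$. Since $A$ is a cone,

$$T\doteq\bigcup_k[0,\rho_kv_k]\quad\text{satisfies}\quad d_H(T,A)\le1 .$$

Let $u_k\in\mathcal U$ be the form vanishing at $v_k$, and put $\mathcal L_k\doteq\{\ell\in\mathcal L:\ell(v_k)>0\}$. This set contains exactly one of $\pm u$ for each $u\in\mathcal U\setminus\{u_k\}$. For $\ell\in\mathcal L_k$ put

$$s_{k\ell}(x)\doteq\frac{\ell(x)-1}{\ell(v_k)},\qquad r_k(x)\doteq\min_{\ell\in\mathcal L_k}s_{k\ell}(x).$$

We smooth the minimum by convolution, as for the regularized maximum in [3, Chapter I]. Let $\theta$ be a smooth probability density supported in $[0,1]^{|\mathcal U|-1}$, and set

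$$\mu(s)\doteq\int\min_\ell(s_\ell+h_\ell)\,\theta(h)\,dh .$$

Then $\mu$ is smooth, concave and nondecreasing in each variable, and

$$\min s\le\mu(s)\le\min s+1,\qquad \partial_\ell\mu(s)=0\ \text{ if }\ s_\ell>\min s+1.\tag{6}$$

Choose $C^\infty$ functions $\gamma_k$ with range $[0,\rho_k]$ and pairwise disjoint compact supports in $(0,1)$. Put

$$g_k\doteq\mu\big((s_{k\ell})_{\ell\in\mathcal L_k}\big),\qquad\Phi_k\doteq\phi(\gamma_k\circ u_k-g_k).$$

Partition the indices $k$ into finitely many classes $\sigma$ according to the set $\mathcal L_k$. On each class, $u_k$ is a fixed form $u_\sigma$. With $\varepsilon_k$ as in Lemma 4.1(b), the objectives are

$$u^2\quad(u\in\mathcal U),\qquad f_\sigma\doteq(u_\sigma-1)^2+\sum_{k\in\sigma}\varepsilon_k\Phi_k\quad(\sigma\text{ a class}).$$

They are nonnegative, convex and $C^\infty$. We have $R_P=\{0\}$ because $\mathcal U$ spans the dual. If $k\in\sigma$ and $u_\sigma(e)=1$, then $f_\sigma(e+\lambda v_k)=0$ for large $\lambda$. So all infima are attained.

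*Step 2: efficient points stay near $T$.* Define

$$b_k(x)\doteq\max\big\{0,\ \min\{r_k(x),\gamma_k(u_k(x))\}\big\}\in[0,\rho_k].$$

If $b_k(x)>0$, then $u_k(x)\in\operatorname{supp}\gamma_k\subseteq(0,1)$, and $|u(x)|>1$ for all other $u\in\mathcal U$. This happens for at most one $k$, so

$$\pi(x)\doteq\sum_kb_k(x)v_k\in T .$$

We claim that there is a constant $c$ such that

$$\|x-\pi(x)\|\le c\qquad\forall\,x\in E.\tag{7}$$

Fix $x\in E$. Let $\mathcal L^x$ consist of one form from each pair $\pm u$, chosen nonnegative at $x$. Then $0\le\ell(\pi(x))\le\ell(x)$ for $\ell\in\mathcal L^x$. This is clear if $\pi(x)=0$. If $b_k(x)>0$, it follows from $\mathcal L^x=\mathcal L_k\cup\{u_k\}$ and $b_k(x)\le r_k(x)$.

Put $\mathcal B\doteq\{\ell\in\mathcal L^x:\ell(x-\pi(x))\le3\}$. Then $x-\pi(x)$ belongs to

$$Q\doteq\{z:\ \ell(z)\ge0\ \ \forall\,\ell\in\mathcal L^x,\quad\ell(z)\le3\ \ \forall\,\ell\in\mathcal B\}.$$

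There are only finitely many polyhedra of this form, so (7) follows once we show that $Q$ is bounded.

Suppose it is not. Then there is a unit vector $d$ with $\ell(d)\ge0$ on $\mathcal L^x$ and $\ell(d)=0$ on $\mathcal B$. Put $x_\tau\doteq x-\tau d$ for $\tau\in[0,1]$. A form $\ell\in\mathcal L$ with $\ell(d)>0$ belongs to $\mathcal L^x\setminus\mathcal B$, and therefore

$$\ell\in\mathcal L,\ \ \ell(d)>0\quad\Longrightarrow\quad\ell(x_\tau)>\ell(\pi(x))+2\ge2.\tag{8}$$

So for each $u\in\mathcal U$, either $u(x_\tau)$ is constant, or $|u(x_\tau)|$ exceeds $2$ and strictly decreases. The second case occurs for at least one $u$. In both cases $u(x_\tau)^2$ and $(u(x_\tau)-1)^2$ are nonincreasing, and each $\gamma_k(u_k(x_\tau))$ is a constant $\bar\gamma_k$. Hence

$$\frac{d}{d\tau}\Phi_k(x_\tau)=\phi'\big(\bar\gamma_k-g_k(x_\tau)\big)\sum_{\ell\in\mathcal L_k}\partial_\ell\mu\cdot\frac{\ell(d)}{\ell(v_k)} .$$

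Assume that this is positive for some $k$ and $\tau$. By (6), $\bar\gamma_k>r_k(x_\tau)$, and some $\ell\in\mathcal L_k$ satisfies $\ell(d)>0$ and $s_{k\ell}(x_\tau)\le r_k(x_\tau)+1$. Using (8) and $\ell(v_k)\le1$, we get

$$r_k(x_\tau)>\frac{\ell(\pi(x))+1}{\ell(v_k)}-1\ge\frac{\ell(\pi(x))}{\ell(v_k)}\ge0 .$$

Thus every $\ell'\in\mathcal L_k$ is positive at $x_\tau$, and (8) applied to $-\ell'$ gives $\ell'(d)\ge0$. Consequently $r_k(x)\ge r_k(x_\tau)$, and

$$b_k(x)\ge r_k(x_\tau)>\frac{\ell(\pi(x))}{\ell(v_k)}\ge0 .$$

But then $\pi(x)=b_k(x)v_k$, and the last display reads $b_k(x)>b_k(x)$, which is impossible.

So no objective increases along $x_\tau$, and some $u^2$ strictly decreases. This contradicts $x\in E$ and proves (7).

*Step 3: every point of $T$ is near $E\cap\operatorname{cl}E_{\rm pr}$.* Let $0\le s\le\rho_k$. We find $x\in E\cap\operatorname{cl}E_{\rm pr}$ with $\|x-sv_k\|\le c+1$.

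Since $F(x)\le F(0)$ forces $x=0$, Lemma 2.2(a) gives $0\in E\cap\operatorname{cl}E_{\rm pr}$. This settles the case $s\le1$.

For $s>1$, choose $t\in(0,1)$ with $\gamma_k(t)=s$. Choose $z$ with $u_k(z)=t$ and $r_k(z)\ge s$, which is possible by adding a large multiple of $v_k$. Let $\sigma$ be the class of $k$. For $j\in\sigma\setminus\{k\}$ we have $r_j(z)\ge0=\gamma_j(t)$. Hence $\Phi_j(z)=0$ for all $j\in\sigma$.

By Lemma 2.2(a), some $x\in E\cap\operatorname{cl}E_{\rm pr}$ satisfies $F(x)\le F(z)$. In particular,

$$u_k(x)^2\le t^2,\qquad(u_k(x)-1)^2+\varepsilon_k\Phi_k(x)\le(t-1)^2 .$$

These inequalities force $u_k(x)=t$ and $\Phi_k(x)=0$. By (6), $r_k(x)\ge s-1>0$, so $s-1\le b_k(x)\le s$. Now (7) gives $\|x-sv_k\|\le c+1$.

Both $E$ and $E_{\rm pr}$ are therefore within Hausdorff distance $c+2$ of $A$. Replacing $F(x)$ by $F(\lambda x)$ with $\lambda\ge(c+2)/\delta$ completes the proof. □

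**Corollary 4.3.** *Let $A\subseteq\mathbb R^n$ be a closed cone.*

(a) *$A=E^\infty$ for some convex problem whose objectives attain their infima if, and only if, $A$ is convex or thin.*

(b) *Assume that $D(A)$ is totally disconnected. Then $A=E^\infty$ for some convex problem if, and only if, $A$ is thin.*

*Both statements also hold with $E_{\rm pr}$ in place of $E$.*

*Proof.* Necessity follows from Corollary 3.2; in (b), the exceptional components are finitely many points. Sufficiency for thin cones is Theorem 4.2. For convex $A$ take $f_1=f_2=\chi_A$. □

**Remark 4.4.** (a) A plane through the origin meets a circle of latitude other than the equator in at most two points. This gives the assertion on Cantor sets made in the introduction.

(b) The number of objectives in Theorem 4.2 cannot be bounded in terms of $n$. Suppose that $E^\infty$ consists of $k$ rays, any $n$ of which are linearly independent. Then Lemma 2.1 and (5) give $k\le m+(n-1)2^m$.

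For subcones of a pointed convex cone with empty interior, three objectives suffice. We can then also keep fixed the data that enter (1).

**Theorem 4.5.** *Let $C\subseteq\mathbb R^n$ be a pointed closed convex cone with empty interior. To each closed cone $A\subseteq C$ one can assign three convex $C^\infty$ objectives on $K=\mathbb R^n$ such that:*

(a) *$R_P=\{0\}$, $\ (E_{\rm pr})^\infty=E^\infty=A$, and $(E_W)^\infty=R_W=C$;*

(b) *the functions $h_q^\infty$, $q\ge0$, and the nonempty sets $\operatorname{argmin}f_i$ do not depend on $A$;*

(c) *the efficient frontier $F(E)$ is the same for all $A\ne\{0\}$.*

*Proof.* A pointed closed convex cone lies in a simplicial cone. After a linear change of variables we may therefore write $x=(t,y)$ and $C=\{0\}\times G$ with $G\subseteq\mathbb R^{n-1}_+$. In particular, $\langle y,y'\rangle\ge0$ for $y,y'\in G$. Write $A=\{0\}\times A'$.

Let $A\ne\{0\}$. Choose unit vectors $v_k\in A'$ whose cluster set is $D(A')$. Fix $C^\infty$ functions $\gamma_k$ with range $[0,k]$ and pairwise disjoint compact supports in $(0,1)$. Define

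$$\begin{aligned}f_1&=t^2+\chi_G(y),\\ f_2&=(t-1)^2+\chi_G(y)+\sum_k\varepsilon_k\,\phi\big(\gamma_k(t)-\langle v_k,y\rangle\big),\\ f_3&=t^2+\|y\|^2 .\end{aligned}$$

The bounds in Lemma 4.1(b) are uniform over unit vectors $v_k$, so we can choose the $\varepsilon_k$ independently of $A$.

The sets of minimizers are $C$, $\{1\}\times G$ and $\{0\}$. Both $f_1^\infty$ and $f_2^\infty$ equal $0$ on $C$ and $+\infty$ elsewhere, and $f_3^\infty=+\infty$ off the origin. This proves (b). Since $C=\operatorname{argmin}f_1\subseteq E_W$, the assertions on $R_P$, $R_W$ and $E_W$ follow from (1).

Put $\gamma\doteq\sum_k\gamma_k$. For $0\le s\le\gamma(t)$, let $X(t,s)\doteq(t,sv_k)$ if $\gamma_k(t)>0$, and $X(t,s)\doteq(t,0)$ if $\gamma(t)=0$. Since $\langle v_j,v_k\rangle\ge0$,

$$F(X(t,s))=\big(t^2,\ (t-1)^2+\varepsilon_k\phi(\gamma_k(t)-s),\ t^2+s^2\big),\tag{9}$$

where the term with $\phi$ is absent if $\gamma(t)=0$.

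Given $(t,y)$, take $s=\min\{\|y\|,\gamma(t)\}$. Then $F(X(t,s))\le F(t,y)$. The inequality is strict for $f_3$ if $\|y\|>\gamma(t)$. Otherwise it is strict for $f_2$, unless $(t,y)=X(t,s)$. Hence every efficient point has the form $X(t,s)$, and $F(E)$ is the set of minimal elements among the vectors (9). This proves (c).

Points $(t,0)$ with $t\notin[0,1]$ are dominated by $(0,0)$ or $(1,0)$. So $E\subseteq[0,1]\times A'$, and $E^\infty\subseteq A$.

Conversely, let $\gamma_k(t_k)=k$. The inequality $F(t,y)\le F(t_k,kv_k)$ forces $t=t_k$, then $\langle v_k,y\rangle\ge k$ and $\|y\|\le k$. Hence $y=kv_k$. By Lemma 2.2(a), $(t_k,kv_k)\in\operatorname{cl}E_{\rm pr}$, and so $A\subseteq(E_{\rm pr})^\infty$.

For $A=\{0\}$, omit the series. The data in (b) are unchanged, and $E=[0,1]\times\{0\}$. □

**Remark 4.6.** In this family, every closed cone between the two sides of (1) occurs as $E^\infty$. No general estimate that uses only the functions $h_q^\infty$ and the sets $\operatorname{argmin}f_i$ can therefore improve (1) on these problems. If $\dim C\ge2$, knowing $F(E)$ as well does not help. Moreover, these asymptotic functions and sets of minimizers do not decide whether $E$ is bounded. So they cannot replace assumption (13) of [5, Theorem 5.2], which requires the objectives to be bounded above on $E$.

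## 5 Bounds on the number of components: the weakly efficient and the analytic cases

For $n\ge3$, Theorem 4.5 gives three $C^\infty$ objectives for which $D(E)$ is a Cantor set. By Corollary 3.2(c), this is impossible with two objectives or in two variables. We now show that it is also impossible for $E_W$, and for unconstrained analytic objectives. Both results rest on the next lemma.

**Lemma 5.1.** *Let $R_P=\{0\}$, $Z\in\{E,E_W\}$ and $j\in I\subseteq[m]$. Assume that*

$$\forall\,x\in K\ \ \exists\,x'\in K:\quad F_I(x')\le F_I(x),\quad f_j(x')<f_j(x).\tag{10}$$

*Then $j\in M$. If $(x_k)\subseteq Z$ has direction $v$ and the sets $\{F_I\le F_I(x_k)\}$ escape, then the component of $v$ in $D(Z)$ contains $\Gamma_j(Z)$.*

*Proof.* The first assertion is immediate. Let $x\in Z$, and let $B$ be a closed ball centered at the origin and disjoint from $\{F_I\le F_I(x)\}$. For $s\in[0,+\infty]$ put

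$$K_s\doteq\{z\in K:\ f_i(z)\le f_i(x)+s\ \ \forall\,i\in I\setminus\{j\}\},\qquad\alpha(s)\doteq\inf_{K_s}f_j,\qquad\beta(s)\doteq\inf_{K_s\cap B}f_j ,$$

with $\inf\emptyset=+\infty$. By (10), $\alpha(s)$ is not attained, so $\alpha(s)<\beta(s)$.

Compactness of $B$ makes $\beta$ lower semicontinuous. The nonincreasing function $\alpha$ is upper semicontinuous. Indeed, for finite $s$, $z\in K_s$ and $0<\tau<1$ we have $(1-\tau)z+\tau x\in K_{(1-\tau)s}$; and $K_{+\infty}=K$ is the union of the other $K_s$.

For $\alpha(s)<c<\beta(s)$, the set $Z\cap K_s\cap\{f_j\le c\}$ misses $B$. It is nonempty and connected by Lemma 2.2(c). These sets are nested in $c$, so they lie in one component $Y(s)$ of $Z\setminus B$.

By semicontinuity, a value $c$ admissible for $s$ is admissible for all nearby $s'$, and the corresponding sets are nested in $s'$. Thus $Y(s)$ is locally constant, and hence constant on $[0,+\infty]$. Taking $s=0$ and $c=f_j(x)$ shows that this component contains $x$. Taking $s=+\infty$ shows that the infimum of $f_j$ on it is $\inf_Kf_j$.

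Apply this to $x_k$, with balls whose radii tend to infinity. We obtain escaping connected sets $Y_k\subseteq Z$ that contain $x_k$ and points $x_k'$ with $f_j(x_k')\to\inf_Kf_j$. Along a subsequence, $(x'_k)$ has a direction $v'\in\Gamma_j(Z)$.

Suppose that $v$ and $v'$ lie in different components of the compact set $D(Z)$. Then $D(Z)$ is covered by two disjoint open sets, one containing $v$ and the other $v'$. For large $k$, the radial projection of $Y_k$ lies in their union and meets both. This contradicts its connectedness. Since $\Gamma_j(Z)$ is connected, the lemma follows. □

**Theorem 5.2.** *For every convex problem, $D(E_W)$ has at most $2m$ components.*

*Proof.* By Lemma 2.1 we may assume $R_P=\{0\}$. Put $\Gamma_i\doteq\Gamma_i(E_W)$ for $i\in M$, and $\Gamma_i\doteq D(C_i)$ for $i\notin M$. In the latter case $\operatorname{argmin}_Kf_i+C_i\subseteq E_W$, so $\Gamma_i\subseteq D(E_W)$ for all $i$. The directions of a convex cone form a connected set unless the cone is a line. Each $\Gamma_i$ therefore has at most two components, and it suffices to show that every component of $D(E_W)$ meets some $\Gamma_i$.

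Let $(x_k)\subseteq E_W$ have direction $v$ and type $I$, and fix $j\in I$. If $j\notin M$, then $v\in\Gamma_j$. Assume that $j\in M$.

(i): Suppose that $F_I$ has no weakly efficient point. Then (10) holds. If the sets $\{F_I\le F_I(x_k)\}$ did not escape, they would contain points $z_k\to z\in K$, along a subsequence. Choose $z'\in K$ with $F_I(z')<F_I(z)$. By continuity and (2), $F(z')<F(x_k)$ for large $k$ in the subsequence, a contradiction. So Lemma 5.1 applies.

(ii): Suppose that $F_I$ has a weakly efficient point $\bar z$. Then $\bar z+C_I\subseteq E_W$, and so $v\in D(C_I)\subseteq D(E_W)$.

Given $c>\inf_Kf_j$, choose $z$ with $f_j(z)<c$, and put $g\doteq\max_{i\in I}(f_i-f_i(z))$. If $g$ has a minimizer $z'$, then

$$z'+C_I\subseteq E_W\cap\{f_j<c\}.\tag{11}$$

Otherwise, Lemma 2.2(a) provides a minimizing sequence of $g$ in $E\cap\{g\le0\}\subseteq E_W\cap\{f_j<c\}$. It is unbounded, and a subsequence has a direction in $C_I$.

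In both cases, the closed set indexed by $c$ in (4) meets $D(C_I)$. By compactness, $\Gamma_j$ meets $D(C_I)$. This suffices unless $C_I$ is a line. If it is a line, then $g$ always has a minimizer by (R2), and (11) gives $v\in\Gamma_j$. □

**Theorem 5.3.** *Let $K=\mathbb R^n$, and let $f_1,\dots,f_m$ be convex and real analytic. Then $D(E)$ has at most $m$ components.*

*Proof.* Again we may assume $R_P=\{0\}$. Let $(x_k)\subseteq E$ have direction $v$ and type $I$; then $I\ne[m]$. By (2) and efficiency, the sets $\{F_I\le F_I(x_k)\}$ escape. It follows that $C_I$ is not a subspace: otherwise, by (R2), the projections of the $x_k$ onto $C_I^\perp$ would form a bounded sequence in these sets.

Hence there are $w\in C_I$ and $j\in I$ with $-w\notin C_j$. Suppose that $f_j(x+w)=f_j(x)$ for some $x$. The nonincreasing analytic function $\tau\mapsto f_j(x+\tau w)$ is then constant on $[0,1]$, and so on $\mathbb R$. This gives $-w\in C_j$, a contradiction.

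Thus (10) holds with $x'=x+w$. By Lemma 5.1, every component of $D(E)$ contains one of the continua $\Gamma_j(E)$, $j\in M$. □

Both bounds are attained for all $m,n\ge2$.

**Example 5.4.** Let $K=\mathbb R^n$, and let $a_1,\dots,a_m$ be pairwise nonparallel unit vectors.

(a) For $f_i(x)=\|x\|^2-\langle a_i,x\rangle^2$ we have $F\ge F(0)=0$. Hence $E_W=\bigcup_i\mathbb Ra_i$, and $D(E_W)$ consists of $2m$ points.

(b) For $f_i(x)=\sqrt{1+\|x\|^2}-\langle a_i,x\rangle$, strict convexity and linear scalarization give

$$E=E_W=\Big\{x:\ \frac{x}{\sqrt{1+\|x\|^2}}\in\operatorname{co}\{a_1,\dots,a_m\}\Big\}.$$

Thus $D(E)=\{a_1,\dots,a_m\}$. Here $N=\{0\}$, so all $m$ continua in (5) are needed.

**Remark 5.5.** Corollary 4.3 is a complete characterization when the objectives attain their infima, and when the set of directions is totally disconnected. For the remaining cones, (5) gives a necessary condition. We do not determine which families of continua $\Gamma_i(E)$ can occur simultaneously.
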